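\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}[section]
\def\1{\mathbf{1}}
\def\Ex{{\bf E}}
\def\Pb{{\bf P}}
\def\RR{\mathbb{R}}
\def\UU{\mathbb{U}}
\def\F{\mathcal{F}}
\def\eps{\varepsilon}
\def\sgn{{\rm sgn}\,}

\begin{document}

\title{On nonlinear TAR processes: when efficient\\ threshold estimation is possible}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation of the threshold in a nonlinear autoregression and, more generally, in a Markov chain with two regimes. For stationary observations, the $p$-th moment of the normalized error of the Bayes estimator converges to that of its limit law if and only if the probability that the sample avoids the parameter interval is $o(n^{-p})$. For $p=2$ this condition is necessary and sufficient for the existence of any asymptotically efficient estimator. The same limit law, moments and minimax risk are attained by an estimator which uses neither the regression functions nor the innovation density. It needs only a bound, however weak, on a modulus of continuity, and we show that this requirement cannot simply be dropped.
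\end{abstract}

\section{Introduction}

A nonlinear threshold autoregressive (TAR) process is defined by
\begin{equation}\label{tar}
X_{j+1}=h(X_j)\1_{\{X_j<\theta\}}+g(X_j)\1_{\{X_j\ge\theta\}}+\eps_{j+1},\qquad j=0,\dots,n-1,
\end{equation}
with i.i.d.\ innovations of density $f$. One observes $X^n=(X_0,\dots,X_n)$ and looks for $\theta$ in a bounded interval $\Theta=(\alpha,\beta)$. For linear $h$ and $g$, Chan \cite{Ch93} showed that the least squares estimator has rate $n$ and a limit of compound Poisson type, and Chan and Kutoyants \cite{ChK10,ChK12} studied the Bayes estimator. Chigansky and Kutoyants \cite[Theorem 1.1]{CK} found the limit law of the Bayes estimator in the model \eqref{tar} and proved convergence of all its moments. They assume that $h,g,f$ are known and continuous, that $f$ is positive and bounded, and that $g-h$ stays away from zero on $\Theta$. They also require geometric mixing and a bound on $\Ex|\ln f(\eps_1+z)-\ln f(\eps_1)|$.

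Some of these requirements have been relaxed in related problems. Chigansky and Klebaner \cite{CKl} proved a compound Poisson limit theorem, applicable to the log-likelihood ratio at a fixed point, under arbitrarily slow mixing; it does not concern the risk. For threshold regression with independent data and parametric regimes, Yu proved efficiency of the Bayes estimator \cite{Yu12} and showed that the error density may be replaced by an estimate \cite{Yu15}. Ritov \cite{Ri} had obtained an adaptation result for a shrinking change in time. With nonparametric regimes and independent data the rate $n$ is attainable \cite{PY}. A null recurrent model, where the rate is different, is treated in \cite{BHR}.

In this paper we find the exact condition under which the moments converge and efficient estimation is possible, and we show that $h$, $g$ and $f$ need not be known. The additive form of \eqref{tar} plays no role, so we consider a Markov chain with transition density
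$$
q_\theta(x,y)=q_-(x,y)\1_{\{x<\theta\}}+q_+(x,y)\1_{\{x\ge\theta\}} .
$$
In \eqref{tar}, $q_-(x,y)=f(y-h(x))$ and $q_+(x,y)=f(y-g(x))$. Put $I=[\alpha,\beta]$. Our standing assumptions are the following.
\begin{enumerate}
\renewcommand{\theenumi}{({\bf b\arabic{enumi}})}
\renewcommand{\labelenumi}{\theenumi}
\item\label{b1} The prior density $\pi$ is continuous and positive on $\Theta$.
\item\label{b2} The transition densities satisfy $0<q_\pm\le M$. They are continuous in $y$ for each $x$, and jointly continuous on $I\times\RR$.
\item\label{b3} $q_-(\theta,\cdot)\ne q_+(\theta,\cdot)$ for each $\theta\in\Theta$.
\item\label{b4} For each $\theta\in\Theta$ the chain has an invariant probability.
\end{enumerate}
The invariant probability is then unique and has a continuous density $\varphi(\cdot,\theta)$. We let $X_0$ have either this density (the {\em stationary case}) or an arbitrary density $f_0$ not depending on $\theta$. The Bayes estimator is
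$$
\tilde\theta_n=\frac{\int_\Theta\theta\,\pi(\theta)L(\theta)\,d\theta}{\int_\Theta\pi(\theta)L(\theta)\,d\theta},
\qquad L(\theta)=\prod_{j=0}^{n-1}q_\theta(X_j,X_{j+1}).
$$

Our second estimator does not use $q_\pm$. Divide $[\alpha,\beta)$ into $J=\lceil\sqrt n\,\rceil\ge5$ consecutive half-open bins $D_1,\dots,D_J$ of length $w=(\beta-\alpha)/J$. Let $\hat F_i$ be the empirical distribution function of $\{X_{j+1}:j<n,\ X_j\in D_i\}$. Let $\hat\imath$ be the smallest maximizer of $\|\hat F_{i+1}-\hat F_{i-1}\|_\infty$ over $3\le i\le J-2$, and set $W=D_{\hat\imath-2}\cup\dots\cup D_{\hat\imath+2}$. With a bandwidth $\sigma_n>0$ and the kernel $k_n(y)=(2\sigma_n)^{-1}e^{-|y|/\sigma_n}$, define
$$
\hat q_\pm(y)=\sigma_n+\int k_n(y-z)\,d\hat F_{\hat\imath\pm2}(z),\qquad
\hat L(\theta)=\prod_{j<n:\,X_j<\theta}\frac{\hat q_-(X_{j+1})}{\hat q_+(X_{j+1})},
$$
$$
\hat\theta_n=\frac{\int_W\theta\,\hat L(\theta)\,d\theta}{\int_W\hat L(\theta)\,d\theta}.
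$$
If some bin is empty, put $\hat\theta_n=(\alpha+\beta)/2$. The idea of inserting a density estimate into the posterior mean is that of \cite{Yu15}. Locating a change by comparing empirical distribution functions is classical, see \cite{Ca,Du}.

Let $F_\pm(x,\cdot)$ be the distribution function of $q_\pm(x,\cdot)$, and
$$
\omega(t)=\max_\pm\ \sup\big\{\|F_\pm(x,\cdot)-F_\pm(x',\cdot)\|_\infty:\ x,x'\in I,\ |x-x'|\le t\big\}.
$$
The bandwidth is required to satisfy
\begin{equation}\label{bw}
\sigma_n\to0,\qquad \omega(n^{-1/2})+n^{-1/8}=o(\sigma_n^2).
\end{equation}
By \ref{b2} and Scheff\'e's lemma $\omega(0+)=0$, so such a sequence always exists.

To describe the limit, fix $\theta_0\in\Theta$ and put $\lambda=\varphi(\theta_0,\theta_0)$ and $r(y)=q_-(\theta_0,y)/q_+(\theta_0,y)$. Let $\Xi$ be a Poisson process of points $(U,Y)\in\RR^2$ with intensity $\lambda\,q_{\sgn u}(\theta_0,y)\,du\,dy$, and
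\begin{equation}\label{Z}
Z(u)=\begin{cases}\prod_{0\le U<u}r(Y),&u\ge0,\\[2pt] \prod_{u\le U<0}r(Y)^{-1},&u<0,\end{cases}
\qquad \tilde u=\frac{\int_\RR uZ(u)\,du}{\int_\RR Z(u)\,du}.
\end{equation}
For the model \eqref{tar} this is the variable $\tilde u$ of \cite{CK}. Every sequence of estimators $(\bar\theta_n)$, even one that uses $q_\pm$, satisfies
\begin{equation}\label{lb}
\lim_{d\to0}\liminf_{n\to\infty}\sup_{|\theta-\theta_0|<d}n^2\Ex_\theta(\bar\theta_n-\theta)^2\ge\Ex_{\theta_0}\tilde u^2 .
\end{equation}
This is the bound of \cite{IH,ChK10}; we check in Section \ref{s:nec} that it holds under our assumptions. A sequence is {\em efficient} if, for every $\theta_0$, equality holds in \eqref{lb} with $\limsup$ in place of $\liminf$.

For a set $D$ write $N_n(D)=\#\{0\le j<n:X_j\in D\}$, and let $N_n=N_n(I)$. We prove two theorems.

\begin{theorem}\label{T1}
Assume \ref{b1}--\ref{b4} and \eqref{bw}, and let $\theta_n\to\theta_0$ in $\Theta$. Under $\Pb_{\theta_n}$,
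$$
n(\tilde\theta_n-\theta_n)\Longrightarrow\tilde u\qquad\text{and}\qquad n(\hat\theta_n-\tilde\theta_n)\to0\ \text{ in probability}.
$$
If, for some $p>0$ and $\eta>0$,
\begin{equation}\label{occ}
\Pb_{\theta_n}(N_n<\eta n)=o(n^{-p}),
\end{equation}
then $n^p\Ex_{\theta_n}|\tilde\theta_n-\theta_n|^p$ and $n^p\Ex_{\theta_n}|\hat\theta_n-\theta_n|^p$ both converge to $\Ex_{\theta_0}|\tilde u|^p<\infty$.
\end{theorem}

\begin{theorem}\label{T2}
Assume \ref{b1}--\ref{b4} and \eqref{bw}. In the stationary case the following are equivalent for each $p>0$:
\begin{enumerate}
\item[(i)] $\Pb_\theta(N_n=0)=o(n^{-p})$ for every $\theta\in\Theta$;
\item[(ii)] $n^p\Ex_\theta|\tilde\theta_n-\theta|^p\to\Ex_\theta|\tilde u|^p$ for every $\theta\in\Theta$;
\item[(iii)] $n^p\Ex_\theta|\hat\theta_n-\theta|^p\to\Ex_\theta|\tilde u|^p$ for every $\theta\in\Theta$.
\end{enumerate}
When they hold, the convergence is uniform on compact subsets of $\Theta$. For $p=2$ they imply that $(\tilde\theta_n)$ and $(\hat\theta_n)$ are efficient, and they are equivalent to
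\begin{enumerate}
\item[(iv)] an efficient sequence of estimators exists.
\end{enumerate}
\end{theorem}

\begin{remark}\label{R1}
The assumptions of \cite{CK} imply \ref{b1}--\ref{b4}, and they imply \eqref{occ} for all $p$ when $\theta_n\equiv\theta_0$ (see Section \ref{s:disc}). Thus Theorem \ref{T1} contains the theorem of \cite{CK}. In the model \eqref{tar}, $\omega$ is at most $\sup f$ times the larger of the moduli of continuity of $h$ and $g$ on $I$. Hence the single choice $\sigma_n=1/\ln n$ serves all $h,g$ that are H\"older continuous on $I$, of any order, and all positive bounded continuous $f$. No moments or derivatives of $f$ are used.
\end{remark}

\begin{remark}\label{R2}
Let $h(x)=x+1$, $g(x)=x-1$, and let $f$ be the Student density with $\nu>1$ degrees of freedom. We show in Section \ref{s:disc} that \ref{b4} holds, and that (i) holds exactly when $p<\nu-1$. So both estimators have the limit $\tilde u$ for every $\nu>1$, but in the stationary case an efficient estimator exists if and only if $\nu>3$.
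\end{remark}

\section{The Proof}

Fix $\theta_n\to\theta_0$ and put $U_j=n(X_j-\theta_n)$, $Y_j=X_{j+1}$ for $0\le j<n$. We treat the two estimators together. For $\tilde\theta_n$ let
$$
Z_n(u)=\frac{L(\theta_n+u/n)}{L(\theta_n)},\qquad v_n(u)=\pi(\theta_n+u/n),\qquad\UU_n=n(I-\theta_n),
$$
and for $\hat\theta_n$ let
$$
Z_n(u)=\frac{\hat L(\theta_n+u/n)}{\hat L(\theta_n)},\qquad v_n(u)=\1_{\{\theta_n+u/n\in W\}},\qquad\UU_n=[-4nw,4nw].
$$
Denote by $e_n$ the error of the estimator multiplied by $n$. On an event $G_n$, defined in Section \ref{s:pilot}, we have in both cases
\begin{equation}\label{en}
e_n=\frac{\int_{\UU_n}u\,v_n(u)Z_n(u)\,du}{\int_{\UU_n}v_n(u)Z_n(u)\,du}.
\end{equation}
As in the method of Ibragimov and Has'minskii \cite{IH}, we find the limit of $Z_n$ on bounded intervals and bound its tails. We argue directly, since the second $Z_n$ is not a likelihood ratio. Sections \ref{s:erg}--\ref{s:conv} prove Theorem \ref{T1}, and Sections \ref{s:suf}--\ref{s:nec} prove Theorem \ref{T2}.

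\begin{remark}
We write $\Pb,\Ex$ for $\Pb_{\theta_n},\Ex_{\theta_n}$ and set $\F_j=\sigma\{X_0,\dots,X_j\}$. Estimates are meant for all sufficiently large $n$. The positive constants $c,C$ may vary, but do not depend on $n$. With $c_0=\min_\pm\min_{I\times I}q_\pm>0$ we have $c_0|I|\le1$ and, for intervals $D\subset I$,
\begin{equation}\label{one}
c_0|D|\,\1_{\{X_j\in I\}}\le\Pb(X_{j+1}\in D\,|\,\F_j)\le M|D| .
\end{equation}
\end{remark}

\subsection{Ergodic properties}\label{s:erg}

Since $q_\theta>0$, the chain is irreducible. Hence its invariant probability is unique and the stationary chain is ergodic. The density $\varphi(y,\theta)=\int q_\theta(x,y)\varphi(x,\theta)\,dx$ is positive, continuous in $y$ and bounded by $M$. On $I$ it is at least $c_0\mu(\theta)$, where $\mu(\theta)=\int_I\varphi(x,\theta)\,dx$.

We first show that for $\theta'\le\theta\le\theta''$ in $\Theta$,
\begin{equation}\label{comp}
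\varphi(y,\theta)\le\frac M{c_0}\left(\frac{\varphi(y,\theta')}{\mu(\theta')}+\frac{\varphi(y,\theta'')}{\mu(\theta'')}\right),\qquad y\in\RR .
\end{equation}
Let $\tau=\min\{j\ge1:X_j\in I\}$. By \cite[Theorem 10.0.1]{MT}, for Borel sets $B$,
$$
\int_B\varphi(y,\theta)\,dy=\int_I\varphi(x,\theta)\,\Ex_\theta\Big(\sum_{j=1}^\tau\1_B(X_j)\,\Big|\,X_0=x\Big)dx .
$$
Transitions from states outside $I$ do not depend on the parameter. So the conditional expectation is the same as under $\theta''$ when $x<\theta$, and the same as under $\theta'$ when $x\ge\theta$. The two-sided bounds for $\varphi$ on $I$ now give \eqref{comp}.

Next, $\varphi(\cdot,\theta_n)\to\varphi(\cdot,\theta_0)$ pointwise and in $L^1$. Indeed, by \eqref{comp} these densities have an integrable majorant. Thus any subsequence has a further one converging weakly in $L^1$ to a probability density $\varphi_\infty$. Along it, for every $y$,
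$$
\varphi(y,\theta_n)=\int q_{\theta_0}(x,y)\varphi(x,\theta_n)\,dx+O(|\theta_n-\theta_0|)\to\int q_{\theta_0}(x,y)\varphi_\infty(x)\,dx .
$$
By domination this convergence also holds in $L^1$. Hence $\varphi_\infty$ is invariant for $q_{\theta_0}$, and the limit equals $\varphi(y,\theta_0)$. In particular $\mu$ is continuous.

Finally, if $\psi_n$ are uniformly bounded and $\psi_n\to\psi$ a.e., then
\begin{equation}\label{lln}
\frac1n\sum_{j<n}\psi_n(X_j)\to\bar\psi:=\int\psi(x)\varphi(x,\theta_0)\,dx\qquad\text{in $\Pb$-probability}.
\end{equation}
In the stationary case, cut the sum into blocks of a fixed length $l$. The density of a block converges a.e., hence in $L^1$, to its density under $\theta_0$. Therefore
$$
\limsup_n\Ex\Big|\frac1n\sum_{j<n}\psi_n(X_j)-\bar\psi\Big|\le\Ex_{\theta_0}\Big|\frac1l\sum_{j<l}\psi(X_j)-\bar\psi\Big|,
$$
and the right side vanishes as $l\to\infty$ by the ergodic theorem. When $X_0\sim f_0$, the probability of any event is at most $K$ times its stationary probability plus $\int(f_0-K\varphi(\cdot,\theta_n))^+$. Letting $n\to\infty$ and then $K\to\infty$ gives \eqref{lln} in this case too.

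\subsection{Poisson convergence}\label{s:poi}

We prove that the point process $\Xi_n=\{(U_j,Y_j):j<n\}$, restricted to a strip $[-A,A]\times\RR$, converges in distribution to the restriction of $\Xi$, in the weak topology of finite measures. It suffices to show, for bounded measurable $\psi\ge0$ vanishing outside the strip, that
\begin{equation}\label{lap}
\Ex\, e^{-\sum_{j<n}\psi(U_j,Y_j)}\to e^{-\Lambda},\qquad
\Lambda=\lambda\iint(1-e^{-\psi(u,y)})\,q_{\sgn u}(\theta_0,y)\,dy\,du .
\end{equation}
Set
$$
\gamma_n(x)=\int e^{-\psi(n(x-\theta_n),y)}q_{\theta_n}(x,y)\,dy,\qquad
\xi_j=e^{-\psi(U_j,Y_j)}\frac{\gamma_n(X_{j+1})}{\gamma_n(X_j)},
$$
and $m_j=\Ex(\xi_j|\F_j)$. We have $e^{-\sup\psi}\le\gamma_n\le1$, and $\gamma_n=1$ outside $B_n=[\theta_n-A/n,\theta_n+A/n]$. Hence
$$
1-m_j=\int_{B_n}\frac{e^{-\psi(U_j,y)}}{\gamma_n(X_j)}\,\big(1-\gamma_n(y)\big)\,q_{\theta_n}(X_j,y)\,dy\in[0,C/n].
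$$
The fraction equals one unless $X_j\in B_n$, and $\Ex N_n(B_n)\le1+2AM$. So, up to a term tending to zero in mean, $\sum_{j<n}(1-m_j)$ equals
$$
\int_{-A}^A\big(1-\gamma_n(\theta_n+u/n)\big)\,\frac1n\sum_{j<n}q_{\theta_n}(X_j,\theta_n+u/n)\,du .
$$
For each $u$ the average tends to $\lambda$ by \eqref{lln}, and $q_\pm(\theta_n+u/n,\cdot)\to q_\pm(\theta_0,\cdot)$ in $L^1$. By bounded convergence the integral tends to $\Lambda$ in mean.

It follows that $\prod_{j<n}m_j^{-1}$ is bounded and tends to $e^\Lambda$ in probability. The product
$$
\prod_{j<n}\xi_j=e^{-\sum_{j<n}\psi(U_j,Y_j)}\,\gamma_n(X_n)/\gamma_n(X_0)
$$
is also bounded, and $\Ex\prod_{j<n}(\xi_j/m_j)=1$. Thus $\Ex\prod_{j<n}\xi_j\to e^{-\Lambda}$. Since $\gamma_n(X_0)=\gamma_n(X_n)=1$ with probability tending to one, \eqref{lap} follows.

\subsection{Estimation of the regimes}\label{s:pilot}

Fix $\eta>0$ and put $H_n=\{N_n\ge\eta n\}$, $c_1=c_0\eta/4$. For an interval $D\subset I$, \eqref{one} gives
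$$
\Ex\big(e^{-\1_D(X_{j+1})}\,\big|\,\F_j\big)\le\exp\big(-\tfrac12c_0|D|\,\1_I(X_j)\big).
$$
Iterating over $j\le n-2$, we get $\Ex\exp\big(-N_n(D)+\frac12c_0|D|(N_n-1)\big)\le1$. By Markov's inequality,
\begin{equation}\label{count}
\Pb\big(H_n,\ N_n(D)\le c_1n|D|\big)\le2e^{-c_1n|D|}.
\end{equation}
This estimate takes the place of mixing.

Let $D_{i_n}$ be the bin containing $\theta_n$. Each other bin $D_i$ lies in one regime; let $F_i$ be the transition distribution function at its midpoint. Let $G_n$ be the part of $H_n$ on which no bin is empty and
$$
\|\hat F_i-F_i\|_\infty\le\omega(w)+2n^{-1/8}\qquad\text{for all }i\ne i_n .
$$
We claim that
\begin{equation}\label{Gn}
\Pb(H_n\setminus G_n)\le C\exp(-cn^{1/4}).
\end{equation}
By \eqref{count} we may assume that $N_n(D_i)>c_1nw\ge c\sqrt n$ for all $i$. For fixed $i$ and $y$ let
$$
S=\sum_{j<n}\1_{D_i}(X_j)\big(\1_{\{Y_j\le y\}}-\Pb(Y_j\le y\,|\,\F_j)\big).
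$$
Hoeffding's lemma gives $\Ex\exp(\pm tS-t^2N_n(D_i)/8)\le1$. Taking $t=4n^{-1/8}$, we obtain
$$
\Pb\big(|S|>n^{-1/8}N_n(D_i),\ N_n(D_i)\ge c\sqrt n\big)\le2\exp(-2cn^{1/4}).
$$
Apply this at the $\lceil n^{1/8}\rceil$ equally spaced quantiles of each $F_i$. A union bound and the monotonicity of $\hat F_i$ and $F_i$ yield \eqref{Gn}.

On $G_n$, the statistic $\|\hat F_{i+1}-\hat F_{i-1}\|_\infty$ tends to zero uniformly over $|i-i_n|\ge2$. For $i=i_n$ it tends to $\|F_+(\theta_0,\cdot)-F_-(\theta_0,\cdot)\|_\infty>0$. Hence $|\hat\imath-i_n|\le1$. The bins $D_{\hat\imath-2}$ and $D_{\hat\imath+2}$ then lie in the lower and the upper regime respectively, and
$$
[\theta_n-w,\theta_n+w]\subset W\subset[\theta_n-4w,\theta_n+4w].
$$
In particular \eqref{en} holds on $G_n$.

Introduce the nonrandom functions
$$
\bar q_\pm=\sigma_n+k_n*q_\pm(\theta_n,\cdot),\qquad r_n=\bar q_-/\bar q_+ .
$$
By \ref{b2}, $r_n\to r$ locally uniformly. For distribution functions $F,F'$, integration by parts gives
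\begin{equation}\label{parts}
\sup_y\Big|\int k_n(y-z)\,d(F-F')(z)\Big|\le\|F-F'\|_\infty/\sigma_n .
\end{equation}
Since $\omega$ is subadditive, \eqref{bw} shows that $\|\hat F_{\hat\imath\pm2}-F_\pm(\theta_n,\cdot)\|_\infty=o(\sigma_n^2)$ uniformly on $G_n$. As $\bar q_\pm\ge\sigma_n$, there are numbers $\Delta_n\to0$ such that
\begin{equation}\label{ratio}
\sup_y\big|\ln\big(\hat q_-(y)/\hat q_+(y)\big)-\ln r_n(y)\big|\le\Delta_n\qquad\text{on }G_n .
\end{equation}

The last fact we need is that, whatever the tails of $q_\pm$,
\begin{equation}\label{hel}
\limsup_n\sup_{|x-\theta_n|\le4w}\int r_n^{\pm1/2}(y)\,q_\pm(x,y)\,dy\le H:=\int\sqrt{q_-(\theta_0,y)q_+(\theta_0,y)}\,dy .
\end{equation}
Note that $H<1$ by \ref{b3}. By symmetry we consider the upper sign. The form of the kernel gives $\bar q_\pm(y')\ge e^{-|y-y'|/\sigma_n}\bar q_\pm(y)$ for all $y,y'$. Hence $r_n(y')\ge e^{-2|y-y'|/\sigma_n}r_n(y)$, and so $k_n*r_n\ge r_n/3$. For $|x-\theta_n|\le4w$ let $Q=k_n*q_+(x,\cdot)$. By \eqref{parts} and \eqref{bw}, $Q\le\bar q_+$. Since also $\sigma_n\le\bar q_+$, we have $r_nQ\le k_n*q_-(\theta_n,\cdot)+Q$. Therefore
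$$
\int r_n\,q_+(x,\cdot)\le3\int(k_n*r_n)\,q_+(x,\cdot)=3\int r_nQ\le6 .
$$
Thus, for any $K$, the integral in \eqref{hel} is at most $\int(r_n^{1/2}\wedge K)\,q_+(x,\cdot)+6/K$. The first term converges, uniformly in $x$, to $\int(r^{1/2}\wedge K)\,q_+(\theta_0,\cdot)\le H$. Letting $K\to\infty$ proves \eqref{hel}.

\subsection{Large deviations estimate}

We show that for both estimators and all $A\ge1$,
\begin{equation}\label{ld}
\Pb\big(G_n,\ Z_n(u)>e^{-c|u|}\text{ for some }u\in\UU_n,\ |u|\ge A\big)\le Ce^{-cA}.
\end{equation}
Consider $u>0$; negative $u$ are handled by exchanging the regimes. For a single $u$ we use the Hellinger martingale, as in \cite[Section 2.3]{CK}. Put $D=[\theta_n,\theta_n+u/n)$. By \eqref{ratio}, on $G_n$,
$$
Z_n^{1/2}(u)\le\prod_{j<n:\,X_j\in D}s(X_j,Y_j),
$$
where $s=(q_-/q_+)^{1/2}$ for $\tilde\theta_n$, and $s(x,y)=(e^{\Delta_n}r_n(y))^{1/2}$ for $\hat\theta_n$. There are constants $\rho<1$ and $d>0$ such that $\int s(x,y)q_+(x,y)\,dy$ is at most $1$ on $D$ and at most $\rho$ on $D'=D\cap[\theta_n,\theta_n+d]$. In the first case this follows from the Cauchy--Schwarz inequality, \ref{b3} and continuity in $x$. In the second it follows from \eqref{hel}.

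Hence $\rho^{-N_n(D')}\prod_{X_j\in D}s(X_j,Y_j)$ has mean at most one. With $z=c_1n|D'|$, Markov's inequality and \eqref{count} give
$$
\Pb\big(G_n,\ Z_n(u)>\rho^{z}\big)\le\rho^{z/2}+2e^{-z}.
$$
Since $u\le n|I|$, we have $z=c_1\min(u,nd)\ge cu$. Thus for some $c_2>0$,
\begin{equation}\label{pt}
\Pb\big(G_n,\ Z_n(u)>e^{-c_2u}\big)\le Ce^{-c_2u}.
\end{equation}

Now take an integer $k\ge1$ and cut $[k,k+1]\cap\UU_n$ into $m=\lceil e^{c_2k/2}\rceil$ equal cells. The expected number of $U_j$ in this interval is at most $1+M$. So, by \eqref{one}, the probability that two of them fall into one cell is at most $(1+M)M/m$. If this does not happen, every value of $Z_n$ on a cell is taken at one of its endpoints. Applying \eqref{pt} at the $m+1$ endpoints, we get
$$
\Pb\Big(G_n,\ \sup_{[k,k+1]\cap\UU_n}Z_n>e^{-c_2k}\Big)\le Ce^{-c_2k/2}.
$$
Summation over $k\ge\lfloor A\rfloor$ proves \eqref{ld}.

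\subsection{Convergence of the estimators}\label{s:conv}

On $G_n$ the weights $v_n$ converge to a positive constant, uniformly on bounded intervals. Also, $\int e^{-c|u|}v_n(u)\,du$ is bounded for each $c>0$. For the prior this holds because $\pi$ is bounded near $\theta_0$, while the range $|u|>nd$ contributes at most $ne^{-cnd}$.

Let $0<t\le1$. Outside an event of probability at most $2Mt$, no $U_j$ with $j\ge1$ lies in $[-t,t]$. Then $Z_n=1$ on $[-t,0]$ or on $[0,t]$, and the denominator in \eqref{en} is at least $ct$. Let $e_n^A$ be the ratio \eqref{en} with both integrals restricted to $[-A,A]$. Since $|e_n^A|\le A$,
\begin{equation}\label{cut}
|e_n-e_n^A|\le\frac{2\int_{u\in\UU_n,\,|u|>A}|u|\,v_n(u)Z_n(u)\,du}{\int_{\UU_n}v_n(u)Z_n(u)\,du}.
\end{equation}
Outside the event in \eqref{ld}, the numerator is at most $Ce^{-c_3A}$ for some $c_3>0$. Taking $t=e^{-c_3A/2}$, we obtain
\begin{equation}\label{tr}
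\Pb\big(G_n,\ |e_n-e_n^A|>Ce^{-cA}\big)\le Ce^{-cA},\qquad A\ge1 .
\end{equation}

Choose $\eta<\mu(\theta_0)$. Then $\Pb(G_n)\to1$ by \eqref{lln} and \eqref{Gn}. Let $\Phi_A(\Xi)$ be the ratio in \eqref{Z} with both integrals restricted to $[-A,A]$. It is a continuous function of the configuration of points in the strip $[-A,A]\times\RR$. By Section \ref{s:poi}, $\Phi_A(\Xi_n)\Longrightarrow\Phi_A(\Xi)$, and the number of points of $\Xi_n$ in the strip and their coordinates are tight. The continuity of $q_\pm$ in the first case, and \eqref{ratio} with $r_n\to r$ in the second, therefore give
$$
e_n^A-\Phi_A(\Xi_n)\to0\qquad\text{in probability}.
$$
On each half-line $Z^{1/2}(u)e^{\lambda(1-H)|u|}$ is a positive martingale in $|u|$, hence a.s.\ bounded. So $\tilde u$ is well defined and $\Phi_A(\Xi)\to\tilde u$ a.s.\ as $A\to\infty$. Together with \eqref{tr}, this shows that $e_n\Longrightarrow\tilde u$, jointly with the convergence of $\Xi_n$. The errors of both estimators are approximated by the same variables $\Phi_A(\Xi_n)$, so their difference tends to zero.

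By \eqref{tr}, the variables $e_n\1_{G_n}$ have uniformly exponential tails. Hence $\Ex|e_n|^p\1_{G_n}\to\Ex_{\theta_0}|\tilde u|^p<\infty$ for every $p$. Condition \eqref{occ} persists when $\eta$ is decreased. With \eqref{Gn} it gives $\Ex|e_n|^p\1_{G_n^c}\le(n|I|)^p\,\Pb(G_n^c)\to0$. Theorem \ref{T1} is proved.

\subsection{Occupation time estimate}\label{s:suf}

From here to the end of the proof the chain is stationary. We show that (i) implies \eqref{occ}, for some $\eta>0$, along any sequence $\theta_n\to\theta_0$. By Theorem \ref{T1} the moments then converge along every such sequence. This is equivalent to locally uniform convergence to a continuous limit. It gives (ii), (iii) and, for $p=2$, the efficiency of both estimators and hence (iv).

By (i) and \eqref{comp}, $a_k:=\sup_n\Pb_{\theta_n}(N_k=0)=o(k^{-p})$. We use the splitting of Nummelin and Athreya--Ney \cite[Chapter 5]{MT}. Given the path, mark each time $j$ independently with probability
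$$
\1_I(X_j)\,\1_I(X_{j+1})\,\frac{c_0}{2q_{\theta_n}(X_j,X_{j+1})}.
$$
Given $\F_j$ and the earlier marks, a visit to $I$ at time $j$ is marked with probability $\varkappa=c_0|I|/2$, and then $X_{j+1}$ is uniform on $I$. So the marked times form a stationary renewal process. Its gaps $T_1,T_2,\dots$ are i.i.d., with mean $1/(\varkappa\mu(\theta_n))$, which is bounded in $n$.

Let $b_k$ be the probability that $k$ consecutive times carry no mark. Within these times lay $l=\lfloor k^{1/4}\rfloor$ adjacent blocks from right to left, the $i$-th of length $\lfloor k/(2i^2)\rfloor$. Either all blocks contain a visit to $I$, or there is a smallest $i$ whose block contains none. In the second case the $i-1$ blocks that follow it in time all contain visits. As none of these visits may be marked,
$$
b_k\le(1-\varkappa)^l+\sum_{i=1}^l(1-\varkappa)^{i-1}a_{\lfloor k/(2i^2)\rfloor}=o(k^{-p}).
$$
By stationarity $b_k-b_{k+1}=\varkappa\mu(\theta_n)\Pb(T_1>k)$, so $k\varkappa\mu(\theta_n)\Pb(T_1>2k)\le b_k$. Thus, uniformly in $n$,
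$$
\Pb(T_1>k)=o(k^{-p-1}),\qquad \Ex T_1^s\le C,\qquad s:=1+\tfrac12\min(p,1).
$$

Take $\eta$ so small that $m=\lceil\eta n\rceil$ satisfies $m\,\Ex T_1\le n/4$. If $N_n<\eta n$, then either there is no mark before time $n/2$, or $T_1+\dots+T_m>n/2$. The first event has probability $o(n^{-p})$. For the second we use the Fuk--Nagaev truncation. Put $K=4(p+1)$, $t=K\ln n/n$ and $\gamma=(s-1)/(2K)$. Apply the inequality $e^z\le1+z+z^se^z$, valid for $z\ge0$, to $z=t\min(T_i,\gamma n)$. This gives
\begin{multline*}
\Pb(T_1+\dots+T_m>n/2)\le m\,\Pb(T_1>\gamma n)\\
+\exp\big(-tn/2+mt\,\Ex T_1+mt^sn^{(s-1)/2}\,\Ex T_1^s\big).
\end{multline*}
The first term is $o(n^{-p})$. The second is at most $\exp(-tn/4+o(1))=O(n^{-p-1})$. This proves \eqref{occ}.

\subsection{Lower bounds}\label{s:nec}

It remains to deduce (i) from each of (ii), (iii) and (iv). Fix $\theta\in\Theta$ and nondegenerate compact intervals $K_1<K_2<\{\theta\}<K_3<K_4$ in $\Theta$, at mutual distances at least $2d>0$. Let $t_i\in K_i$. Any real number is at distance at least $d$ from both $t_2$ and $t_3$, or from both $t_1$ and $t_4$. On $\{N_n=0\}$ the density of $X^n$ depends on the parameter only through the density of $X_0$. Applying \eqref{comp} to the pairs $(t_2,t_3)$ and $(t_1,t_4)$, we find that for any estimator $\bar\theta_n$,
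\begin{equation}\label{four}
\Pb_\theta(N_n=0)\le Cd^{-p}\sum_{i=1}^4\Ex_{t_i}|\bar\theta_n-t_i|^p\,\1_{\{N_n=0\}}.
\end{equation}
Since $\mu$ is positive and continuous, $C$ does not depend on the choice of the $t_i\in K_i$.

Suppose (ii) or (iii) holds, and fix the $t_i$. Convergence in law together with convergence of the $p$-th moments makes $|e_n|^p$ uniformly integrable under $\Pb_{t_i}$. As $\Pb_{t_i}(N_n=0)\to0$, each term in \eqref{four} is $o(n^{-p})$, and (i) follows.

For (iv) we first show that for any estimators and any compact interval $K\subset\Theta$,
\begin{equation}\label{int}
\liminf_n\int_Kn^2\,\Ex_t(\bar\theta_n-t)^2\,\1_{\{N_n>0\}}\,dt\ge\int_K\Ex_t\tilde u^2\,dt .
\end{equation}
The event $\{N_n>0\}$ is observable. So the integral on the left is minimized by the posterior mean $\theta_n^K$ for the uniform prior on $K$ and the full likelihood $\varphi(X_0,\cdot)L(\cdot)$. At an interior point $t$ of $K$, its normalized error is \eqref{en} with $\theta_n\equiv t$ and
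$$
v_n(u)=\1_K(t+u/n)\,\varphi(X_0,t+u/n)/\varphi(X_0,t).
$$
By Section \ref{s:erg} these weights tend to one a.s., uniformly on bounded intervals. They are bounded by the finite random variable $M/\varphi(X_0,t)$. Hence \eqref{ld} and \eqref{cut} still give $e_n-e_n^A\to0$ in probability as $n\to\infty$ and then $A\to\infty$. As in Section \ref{s:conv}, $n(\theta_n^K-t)\Longrightarrow\tilde u$ under $\Pb_t$, and Fatou's lemma gives \eqref{int}.

Since Theorem \ref{T1} holds along all convergent sequences, the law of $\tilde u$ is weakly continuous in $t$. So $\Ex_t\tilde u^2$ is lower semicontinuous, and shrinking $K$ in \eqref{int} proves \eqref{lb}. (For $X_0\sim f_0$ the same proof applies without the factor $\varphi$.)

Now let $(\bar\theta_n)$ be efficient. By compactness $n^2\Ex_t(\bar\theta_n-t)^2$ is bounded on $K$ for large $n$, and its upper limit is at most $\Ex_t\tilde u^2$. The reverse Fatou lemma and \eqref{int} then give
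$$
\int_Kn^2\,\Ex_t(\bar\theta_n-t)^2\,\1_{\{N_n=0\}}\,dt\to0 .
$$
Taking $K=K_i$, we can choose points $t_i\in K_i$, depending on $n$, at which the integrand tends to zero. Then \eqref{four} with $p=2$ gives (i). Theorem \ref{T2} is proved.

\section{Discussion}\label{s:disc}

We first complete Remark \ref{R1}. The mixing assumption of \cite{CK} gives
$$
\Ex_\theta\big|\Pb_\theta(X_j\in I\,|\,\F_{j-l})-\mu(\theta)\big|\le Ce^{-cl},\qquad j\ge l .
$$
Take $l=\lfloor\sqrt n\rfloor$. The variables $\1_I(X_j)-\Pb_\theta(X_j\in I|\F_{j-l})$ split, according to $j$ modulo $l$, into $l$ sequences of bounded martingale differences. Azuma's inequality for each of them, and Markov's inequality for the remaining terms, give $\Pb_\theta(N_n<\mu(\theta)n/2)\le Ce^{-c\sqrt n}$. This is \eqref{occ} for all $p$.

In the example of Remark \ref{R2}, take $1<s<\nu$ and $V(x)=(1+x^2)^{s/2}$. By dominated convergence $\Ex_\theta(V(X_1)|X_0=x)-V(x)\sim-s|x|^{s-1}$ as $|x|\to\infty$. So the drift of $V$ is at most $-cV^{1-1/s}$ outside a compact, hence small, set and is bounded on that set. By \cite[Section 3]{JR}, this condition implies positive recurrence and $\Ex_\theta(\tau^s|X_0=x)\le CV(x)$. In the other direction, from $x\in I$ the chain jumps above $\beta+2k$ with probability at least $ck^{-\nu}$. By the strong law of large numbers it then stays above $\beta$ for $k$ steps with probability tending to one. In the stationary case $\Pb_\theta(N_n=0)=\sum_{k\ge n}\Pb_\theta(X_0\in I,\tau>k)$, so
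$$
cn^{1-\nu}\le\Pb_\theta(N_n=0)\le C_sn^{1-s},\qquad 1<s<\nu .
$$
Thus (i) holds exactly when $p<\nu-1$.

The equivalences of Theorem \ref{T2} concern the stationary case; for a fixed initial density we have only the sufficient condition \eqref{occ}. Our results are locally uniform in $\theta$, and we claim no uniformity in $q_\pm$.

The only information on $q_\pm$ used by $\hat\theta_n$ is a bound on $\omega$. Given any function $\omega_0\ge0$ with $\omega_0(0+)=0$, the bandwidth $\sigma_n=(\omega_0(n^{-1/2})+n^{-1/8})^{1/3}$ serves all models with $\omega=O(\omega_0)$. One may ask whether a single estimator can be equivalent to the Bayes estimator for all continuous regimes. It cannot, even when $f$ and $g-h$ are known.

Consider \eqref{tar} with $g=h+1$, where $h$ ranges over the Banach space $C_b(\RR)$ of bounded continuous functions. Fix $\theta_0$ and $f_0$, and write $\Pb^h$ and $\tilde\theta_n^h$ for the law and the Bayes estimator. For positive continuous $f$ these chains satisfy Doeblin's condition and mix geometrically. So all the models in the next statement satisfy the assumptions of \cite{CK}.

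\begin{proposition}
There is a positive bounded continuous density $f$, with $\Ex|\ln f(\eps_1+1)-\ln f(\eps_1)|<\infty$, for which no sequence of estimators $(\bar\theta_n)$ satisfies $n(\bar\theta_n-\tilde\theta_n^h)\to0$ in $\Pb^h$-probability for all $h\in C_b(\RR)$.
\end{proposition}

\begin{proof}
For $i\ge1$ let $E_i=[4^{-i},2\cdot4^{-i}]$. Choose a continuous $\psi_i\ge0$, vanishing outside $E_i-i$, with $\int\psi_i(y)e^{-|y+4^{-i}|}dy=4$. Put $\psi=\sum_i\psi_i$ and $\Psi(y)=\sum_{k\ge0}\psi(y+k)$; both sums are locally finite. Let $f(y)=\kappa e^{-|y|-\Psi(y)}$, with normalizing constant $\kappa\ge1/2$. Then
$$
\ell(y):=\ln\frac{f(y+1)}{f(y)}=|y|-|y+1|+\psi(y),
$$
and $\Ex|\ell(\eps_1)|<\infty$ because $\psi e^{-\Psi}\le1$. The function $\Psi$ vanishes unless the fractional part of its argument is interior to some $E_k$. Hence $\Psi(y+4^{-i})=0$ for $y\in E_i-i$, and
\begin{equation}\label{drift}
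\Ex\,\ell(\eps_1-4^{-i})\ge-1+\int\psi_i(y)f(y+4^{-i})\,dy\ge1,\qquad i\ge1 .
\end{equation}

Suppose that $(\bar\theta_n)$ has the stated property. By Theorem \ref{T1} the sets
$$
\big\{h:\ \Pb^h(n|\bar\theta_n-\theta_0|>A)\le1/4\ \text{ for all }n\big\},\qquad A=1,2,\dots,
$$
cover $C_b(\RR)$. They are closed by Scheff\'e's lemma. By Baire's theorem one of them, with index $A$, contains a closed ball with some centre $h$ and radius $\Delta=4^{-i}$.

For $K>A$ put $\chi(u)=\min(u,1,K+1-u)^+$ and $h_n(x)=h(x)-\Delta\chi(n(x-\theta_0))$. These functions lie in the ball. Under $\Pb^h$, the likelihood ratio of the laws of $X^n$ is
$$
\frac{d\Pb^{h_n}}{d\Pb^h}=\prod_{j<n}\frac{f(\eps_{j+1}+\Delta\chi(U_j))}{f(\eps_{j+1})}.
$$
By Sections \ref{s:poi} and \ref{s:conv}, this ratio and $n(\bar\theta_n-\theta_0)$ converge jointly to $\Gamma$ and $\tilde u$. Here $\Gamma$ is the same product over the points of $\Xi$ with $U>0$, with $Y-g(\theta_0)$ in place of $\eps_{j+1}$, and $\Ex\Gamma=1$. Consequently
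$$
\Ex\,\Gamma\,\1_{\{\tilde u>A\}}\le\liminf_n\Pb^{h_n}\big(n(\bar\theta_n-\theta_0)>A\big)\le1/4 .
$$
Under the measure with density $\Gamma$, the second coordinate of a point $(U,Y)$ is shifted by $-\Delta\chi(U)$. So on $(-\infty,K]$ the process $Z$ is distributed as a process $Z^*$ that does not depend on $K$, and whose logarithm has jumps distributed as $\ell(\eps_1-\Delta)$ for $u>1$. By \eqref{drift}, $Z^*(u)\to\infty$ a.s.\ as $u\to\infty$. Hence $\int_{-\infty}^K(u-A)Z^*(u)\,du\to+\infty$, and $\Ex\,\Gamma\,\1_{\{\tilde u>A\}}\to1$ as $K\to\infty$. This is a contradiction.
\end{proof}

\end{document}
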